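# Search-Trajectory Optimization: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of a theorem of Foraker, Royset, and Kaminer: for a search problem with several searchers and targets, Euler's method in time and Simpson's rule over a rectangle of target parameters produce consistent approximations in Polak's sense. As in the original, the controls take values in a compact convex set, and the dynamics, the detection rate, and their first derivatives are Lipschitz in state and control. One estimate gives the exact and discretized objectives first-order expansions with a common remainder bound, after which only function values need to be compared. No adjoint equation or gradient error estimate is used, and continuity in the parameter replaces fourth-order differentiability.

**Keywords** Search theory · Consistent approximations · Optimality functions · Parameter-distributed optimal control

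**Mathematics Subject Classification** 49M25 · 49K15 · 49J45

## 1 Introduction

We revisit the search-trajectory problem of Foraker, Royset, and Kaminer [1]. A team of searchers, governed by ordinary differential equations, looks for targets whose paths are determined by a random parameter. The team minimizes the probability that nothing is detected. The main result of [1], Theorem 4.2, states that discretizing time by Euler's method and the parameter by Simpson's rule gives consistent approximations in the sense of Polak [2]. This means that the discretized problems epiconverge and that their optimality functions satisfy an upper-limit inequality. The second property is the harder one, and it ensures that limits of stationary points are stationary.

The proof in [1] compares gradients. Building on [2, Section 5.6], it expresses the gradients of the exact, time-discretized, and fully discretized objectives through adjoint equations. It then uses an error bound for the time-discretized gradient and uniform bounds on fourth parameter derivatives of the discrete adjoints, both proved in the thesis [3]. Finally, it applies Simpson's error formula to the objective and to its gradient.

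Related consistency results concern quadrature in the parameter [4,5], sample averages [6], and ensembles of control-affine systems [7]. Recent work on sample averages obtains rates and limit distributions, again with adjoint representations of the gradient [8,9]. A general finite-dimensional theory appears in [10]; for smooth nonconvex data, its sufficient conditions take convergence of gradients as a hypothesis.

We compare function values instead. The exact and Euler trajectories solve the same integral equation, with the upper limit of integration rounded down in the second case. A single linearization therefore covers all the objectives, with a quadratic remainder that is uniform in the discretization. Each directional derivative is then uniformly close to a difference quotient, and difference quotients converge whenever values do. Besides basic calculus and Hilbert space facts, we use only the existence and uniqueness theorem for Lipschitz differential equations, Gronwall's inequality, and the duality of $L_1$ and $L_\infty$.

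The ingredients have a history. The difference-quotient argument is the classical one for convergent convex functions [11, Theorem 24.5]. The same principle underlies Attouch's theorem and its nonconvex extensions [12,13], and it has been applied to sample averages of weakly convex functions [14]. Writing Euler's method with a rounded time variable is standard for stochastic differential equations; see, e.g., [15]. Our contribution is to combine these devices so that the gradient error analysis becomes unnecessary. We obtain all of [1, Theorem 4.2], without its fourth-order smoothness hypothesis. The convergence rates in [1, Proposition 4.6] are a separate result, which we neither use nor reprove.

Section 2 recalls the model. Section 3 proves the uniform expansion and derives its consequences for optimality functions. Section 4 proves consistency, and Section 5 concludes. Polak's definitions are in the Appendix.

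## 2 Model Formulation and Notation

There are $K$ searchers and $L$ targets, and time runs over $[0,1]$. Stacking the searchers' states $x^k$, controls, and vector fields gives the system

$$\dot x(t)=h(x(t),u(t)),\qquad x(0)=\xi, \tag{1}$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Its solution for the input $\eta=(\xi,u)$ is denoted by $x^\eta$. Target $l$ follows the path $y^l(\cdot;\alpha)$, where $\alpha$ has probability density $\phi$ on a compact set $A\subset\mathbb R^2$. Searcher $k$ detects target $l$ at the rate $r^{k,l}\ge0$. Only the total rate

$$r(t,x,\alpha):=\sum_{k=1}^K\sum_{l=1}^L r^{k,l}\big(x^k,y^l(t;\alpha)\big)$$

matters, since the probability of no detection is

$$f(\eta):=\int_A\exp\Big(-\int_0^1 r(t,x^\eta(t),\alpha)\,dt\Big)\phi(\alpha)\,d\alpha .$$

We write $|\cdot|$ for Euclidean and induced matrix norms, and $\|\cdot\|_p$ for the $L_p$ norm on $[0,1]$. The Hilbert space $H_2:=\mathbb R^n\times L_2^m[0,1]$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and inputs always converge in this norm. The subspace of inputs with essentially bounded controls is $H_{\infty,2}$.

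Let $U_c\subset\mathbb R^m$ be nonempty, compact, and convex, and let $U$ be a neighborhood of $U_c$.¹ After shrinking $U$, we may take it to be bounded, open, and convex. Let $\mathbf H_c$ and $\mathbf H$ consist of the inputs whose controls take values almost everywhere in $U_c$ and $U$, respectively. The set $\mathbf H_c$ is convex and closed in $H_2$. The search problem is

$$P:\quad\min_{\eta\in\mathbf H_c}f(\eta).$$

¹ This is our reading of the requirement in [1] that $U$ strictly contain $U_c$. The margin serves only to define Gâteaux differentials in all directions. Without it, take $U=U_c$ and work in the affine hull of $U_c$. The proofs then apply with derivatives in feasible directions, which are the only ones that enter the optimality functions.

## 3 Assumptions and Optimality Conditions

Subscripts $x$ and $u$ denote partial derivatives. The following assumption is in force for the rest of the paper.

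**Assumption 3.1**

(i) The function $h$ is continuously differentiable, $r_x$ exists, and $r$, $r_x$, and $\phi$ are continuous.

(ii) There is $C<\infty$ such that $h$, $h_x$, and $h_u$ are $C$-Lipschitz on $\mathbb R^n\times U$ for the norm $|x|+|u|$, and $r(t,\cdot,\alpha)$ and $r_x(t,\cdot,\alpha)$ are $C$-Lipschitz on $\mathbb R^n$ for all $t\in[0,1]$ and $\alpha\in A$.

This is implied by [1, Assumption 3.1], which requires continuously differentiable data and states the Lipschitz bounds for the augmented field $(h,r)$, with the time argument suppressed. It follows that $|h_x|,|h_u|,|r_x|\le C$ on these sets.

We use Gronwall's inequality in the following form: for bounded measurable $g$ and a constant $a\ge0$,

$$|g(t)|\le a+C\int_0^t|g(s)|\,ds\ \text{ for all }t\in[0,1]\quad\Longrightarrow\quad\|g\|_\infty\le e^Ca. \tag{2}$$

To treat continuous and discrete time together, let $\mathcal N:=\{2,4,8,\dots\}$ and set

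$$\tau_N(t):=\lfloor Nt\rfloor/N\quad(N\in\mathcal N),\qquad\tau_\infty(t):=t.$$

For $N\in\mathcal N\cup\{\infty\}$ and $\eta=(\xi,u)\in\mathbf H$, define

$$x_N^\eta(t)=\xi+\int_0^{\tau_N(t)}h(x_N^\eta(s),u(s))\,ds,\qquad z_N^\eta(\alpha):=\int_0^1 r(\tau_N(t),x_N^\eta(t),\alpha)\,dt. \tag{3}$$

The equation for $x_N^\eta$ has a unique bounded solution. For $N=\infty$ it is (1). For finite $N$, a solution is constant on each interval $[j/N,(j+1)/N[$, and the equation is an explicit recursion for its values. The function $z_N^\eta$ is nonnegative and continuous on $A$.

Every objective in this paper has the form

$$F(\eta)=\int_A e^{-z_N^\eta(\alpha)}\,\mu(d\alpha),\qquad\eta\in\mathbf H, \tag{4}$$

for some $N\in\mathcal N\cup\{\infty\}$ and some finite nonnegative Borel measure $\mu$. We call $\mu(A)$ the *mass* of $F$. The choice $N=\infty$, $\mu=\phi\,d\alpha$ gives $f$.

**Lemma 3.1** *For each $b<\infty$ there is a constant $c$, depending only on $b$ and $C$, with the following property. If $F$ has the form (4) and mass at most $b$, then for every $\eta\in\mathbf H$ there is $\nabla F(\eta)\in H_{\infty,2}$ such that $\|\nabla F(\eta)\|\le c$ and*

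$$\big|F(\eta')-F(\eta)-\langle\nabla F(\eta),\eta'-\eta\rangle\big|\le c\,\|\eta'-\eta\|^2\qquad\text{for all }\eta'\in\mathbf H. \tag{5}$$

*Proof* All constants in $O(\cdot)$ depend only on $b$ and $C$. Write $x=x_N^\eta$ and $z=z_N^\eta$. Evaluate $h_x,h_u$ at $(x(s),u(s))$, and $r_x$ at $(\tau_N(t),x(t),\alpha)$.

For $d=(\zeta,v)\in\mathbb R^n\times L_1^m[0,1]$, let $w$ solve the linearized equation

$$w(t)=\zeta+\int_0^{\tau_N(t)}(h_xw+h_uv)\,ds,$$

which is uniquely solvable for the same reasons as (3). Then $w$ is linear in $d$. Since $\tau_N(t)\le t$, (2) gives $\|w\|_\infty\le e^C(|\zeta|+C\|v\|_1)$. Hence the linear functional

$$\ell(d):=-\int_A e^{-z(\alpha)}\int_0^1 r_xw\,dt\ \mu(d\alpha)$$

is $O(|\zeta|+\|v\|_1)$. By $L_1$–$L_\infty$ duality, its restriction to $H_2$ equals $\langle\nabla F(\eta),\cdot\rangle$ for some $\nabla F(\eta)\in H_{\infty,2}$. Because $\|v\|_1\le\|v\|_2$, we have $\|\nabla F(\eta)\|=O(1)$.

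Now take $d=\eta'-\eta$, and put $\Delta=x_N^{\eta'}-x$ and $z'=z_N^{\eta'}$. Subtracting the two state equations gives

$$|\Delta(t)|\le|\zeta|+C\|v\|_1+C\int_0^t|\Delta|\,ds,$$

so $\|\Delta\|_\infty=O(\|d\|)$ by (2). Since $h_x$ and $h_u$ are Lipschitz and $U$ is convex,

$$|h(x+\Delta,u+v)-h(x,u)-h_x\Delta-h_uv|\le C(|\Delta|^2+|v|^2).$$

Subtracting the equation for $w$ from that for $\Delta$ therefore gives

$$|\Delta(t)-w(t)|\le C\big(\|\Delta\|_\infty^2+\|v\|_2^2\big)+C\int_0^t|\Delta-w|\,ds,$$

so $\|\Delta-w\|_\infty=O(\|d\|^2)$, again by (2). The Lipschitz bounds on $r$ and $r_x$ now yield, uniformly in $\alpha$,

$$z'-z=O(\|d\|),\qquad z'-z=\int_0^1r_x\Delta\,dt+O(\|d\|^2)=\int_0^1r_xw\,dt+O(\|d\|^2).$$

Finally, $z,z'\ge0$, so Taylor's formula gives

$$e^{-z'}-e^{-z}=-e^{-z}(z'-z)+O(|z'-z|^2)=-e^{-z}\int_0^1r_xw\,dt+O(\|d\|^2).$$

Integrating with respect to $\mu$ proves (5). □

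If $\eta\in\mathbf H_c$ and $d\in H_{\infty,2}$, then $\eta+\lambda d\in\mathbf H$ for small $|\lambda|$. Thus (5) shows that $\nabla F(\eta)$ is the Gâteaux gradient. For a nonempty closed convex set $X\subset\mathbf H_c$, define

$$\theta_{F,X}(\eta):=\min_{\eta'\in X}\Big\{\langle\nabla F(\eta),\eta'-\eta\rangle+\tfrac12\|\eta'-\eta\|^2\Big\},\qquad\eta\in X. \tag{6}$$

The minimum is attained at the projection of $\eta-\nabla F(\eta)$ onto $X$. The function that [1] associates with $P$ is $\theta:=\theta_{f,\mathbf H_c}$.

The next result takes the place of all gradient error estimates.

**Proposition 3.1** *Let $F,F_1,F_2,\dots$ have the form (4), with bounded masses, and let $X_i\subset X\subset\mathbf H_c$ be nonempty, closed, and convex. Assume that $F_i\to F$ pointwise on $X$, and that every point of $X$ is the limit of a sequence whose $i$th term lies in $X_i$. If $\eta_i\in X_i$ and $\eta_i\to\eta$, then $\eta\in X$ and*

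(i) $F_i(\eta_i)\to F(\eta)$,

(ii) $\limsup_i\theta_{F_i,X_i}(\eta_i)\le\theta_{F,X}(\eta)$.

*Proof* We have $\eta\in X$ because $X$ is closed. Lemma 3.1 provides one constant $c$ for all the functions. Hence

$$|F_i(\eta_i)-F_i(\eta)|\le c\|\eta_i-\eta\|+c\|\eta_i-\eta\|^2\to0,$$

which proves (i).

For (ii), let $\eta'$ attain the minimum in (6), and choose $\eta_i'\in X_i$ with $\eta_i'\to\eta'$. Set $d_i=\eta_i'-\eta_i$ and $d=\eta'-\eta$, and fix $\lambda\in\,]0,1]$. By convexity, $\eta_i+\lambda d_i\in X_i$. By (6) and (5),

$$\theta_{F_i,X_i}(\eta_i)\le\langle\nabla F_i(\eta_i),d_i\rangle+\tfrac12\|d_i\|^2\le\frac{F_i(\eta_i+\lambda d_i)-F_i(\eta_i)}{\lambda}+\big(c\lambda+\tfrac12\big)\|d_i\|^2 .$$

Part (i) applies to both function values on the right. Passing to the limit and then applying (5) to $F$, we obtain

$$\limsup_i\theta_{F_i,X_i}(\eta_i)\le\frac{F(\eta+\lambda d)-F(\eta)}{\lambda}+\big(c\lambda+\tfrac12\big)\|d\|^2\le\theta_{F,X}(\eta)+2c\lambda\|d\|^2 .$$

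Letting $\lambda\downarrow0$ proves (ii). □

The common constant in (5) is what makes this work. The real functions $x-\sin(ix)/i$ converge uniformly to $x$, but all of them are stationary at $0$ and their limit is not.

**Proposition 3.2** *Let $F$ have the form (4), and let $X\subset\mathbf H_c$ be nonempty, closed, and convex. Then $F$ is continuous on $X$, and $\theta_{F,X}$ is an optimality function for the minimization of $F$ over $X$.*

*Proof* Proposition 3.1 with $F_i=F$ and $X_i=X$ shows that $F$ is continuous and $\theta_{F,X}$ is upper semicontinuous. Taking $\eta'=\eta$ in (6) shows that $\theta_{F,X}\le0$. If $\eta$ is a local minimizer, then the directional derivative $\langle\nabla F(\eta),\eta'-\eta\rangle$ is nonnegative for every $\eta'$ in the convex set $X$. Hence $\theta_{F,X}(\eta)=0$. □

## 4 Discretization and Consistency

It remains to identify the discretized objectives of [1] as instances of (4) and to check the hypotheses of Proposition 3.1.

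### 4.1 Time Discretization

For $N\in\mathcal N$, let $H_N\subset H_2$ be the finite-dimensional subspace of inputs whose controls are constant on each interval $[j/N,(j+1)/N[$. The set $\mathbf H_{c,N}:=\mathbf H_c\cap H_N$ is nonempty, closed, and convex. If $\eta\in\mathbf H\cap H_N$ has control values $u_j$ and $x_j:=x_N^\eta(j/N)$, then (3) reads

$$x_0=\xi,\qquad x_{j+1}=x_j+\frac1Nh(x_j,u_j),\qquad z_N^\eta(\alpha)=\frac1N\sum_{j=0}^{N-1}r(j/N,x_j,\alpha).$$

This is exactly the Euler scheme of [1, (12)–(13)]. Formula (3) extends it to all inputs in $\mathbf H$, so we can let $N\to\infty$ with the input held fixed.

**Lemma 4.1** *Let $\eta\in\mathbf H_c$. As $N\to\infty$ in $\mathcal N$,*

(i) *there are $\eta_N\in\mathbf H_{c,N}$ with $\eta_N\to\eta$,*

(ii) *$z_N^\eta\to z_\infty^\eta$ uniformly on $A$.*

*Proof* (i) Let $\eta_N$ be the orthogonal projection of $\eta$ onto $H_N$. It replaces the control by its averages over the grid intervals, and these lie in the closed convex set $U_c$. The spaces $H_N$ are nested and their union is dense, so $\eta_N\to\eta$.

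(ii) Write $x=x_\infty^\eta$ and $x_N=x_N^\eta$, and let $B:=\|h(x,u)\|_\infty<\infty$. Since $0\le t-\tau_N(t)\le1/N$, subtracting the state equations gives

$$|x_N(t)-x(t)|\le B/N+C\int_0^t|x_N-x|\,ds.$$

By (2), $\|x_N-x\|_\infty\le e^CB/N$. Thus $(\tau_N(t),x_N(t))\to(t,x(t))$ uniformly in $t$. The claim follows because $r$ is uniformly continuous on compact sets. □

### 4.2 Time and Parameter Discretization

**Assumption 4.1** The set $A$ is a product of two nondegenerate compact intervals. For $M=(M_1,M_2)$ with odd $M_1,M_2\ge3$, the quadrature $I_M(\psi)=\sum_{i,j}W_{ij}\psi(\alpha_{ij})$ is the composite Simpson rule on the uniform $M_1\times M_2$ grid in $A$.

These are parts (i) and (ii) of [1, Assumption 4.1]. We do not need part (iii), which requires fourth-order differentiability.

Simpson's rule divides $A$ into congruent cells. On each cell, it multiplies the area by a convex combination of nine values of $\psi$, with coefficients that are products of two of the numbers $\frac16,\frac46,\frac16$. The weights $W_{ij}$ are therefore positive and sum to the area of $A$. The error is at most that area times the largest oscillation of $\psi$ on a cell. By uniform continuity,

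$$I_M(\psi)\to\int_A\psi\,d\alpha\quad\text{as }M_1,M_2\to\infty,\qquad\text{for every continuous }\psi. \tag{7}$$

The fully discretized problem is

$$P_{NM}:\quad\min_{\eta\in\mathbf H_{c,N}}f_{NM}(\eta),\qquad f_{NM}(\eta):=I_M\big(e^{-z_N^\eta}\phi\big).$$

Its objective has the form (4), with $\mu=\sum_{i,j}W_{ij}\phi(\alpha_{ij})\delta_{\alpha_{ij}}$ and mass at most $b:=\operatorname{area}(A)\max_A\phi$. We set $\theta_{NM}:=\theta_{f_{NM},\mathbf H_{c,N}}$. This is the function in [1, (25)], because (6) involves only directional derivatives within $\mathbf H_{c,N}$, where our objective and that of [1] coincide.

**Theorem 4.1** *Let Assumptions 3.1 and 4.1 hold, and let $M(N)=(M_1(N),M_2(N))$ have odd components, at least 3, that both tend to infinity with $N$. Then $(P_{NM(N)},\theta_{NM(N)})$, $N\in\mathcal N$, are consistent approximations for $(P,\theta)$.*

*Proof* By Proposition 3.2, the objectives are continuous on their feasible sets, and $\theta$ and $\theta_{NM(N)}$ are optimality functions.

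Fix $\eta\in\mathbf H_c$, and let $\psi:=e^{-z_\infty^\eta}\phi$, which is continuous. Since $e^{-z}$ is 1-Lipschitz for $z\ge0$,

$$|f_{NM(N)}(\eta)-f(\eta)|\le b\max_A|z_N^\eta-z_\infty^\eta|+\Big|I_{M(N)}(\psi)-\int_A\psi\,d\alpha\Big|.$$

The right-hand side tends to zero by Lemma 4.1(ii) and (7). Together with Lemma 4.1(i), this verifies the hypotheses of Proposition 3.1 along every infinite subset of $\mathcal N$. Thus, whenever $\eta_N\in\mathbf H_{c,N}$ and $\eta_N\to\eta$ along such a subset,

$$\eta\in\mathbf H_c,\qquad f_{NM(N)}(\eta_N)\to f(\eta),\qquad\limsup\theta_{NM(N)}(\eta_N)\le\theta(\eta).$$

This gives conditions (b) and (c) of Definition 2. Applied to the sequence in Lemma 4.1(i), it also gives condition (a). □

*Remark 4.1* The same proof applies to any compact $A\subset\mathbb R^p$ and any finite nonnegative measures $\mu_N$ in (4) such that $\int\psi\,d\mu_N\to\int\psi\phi\,d\alpha$ for all continuous $\psi$. Taking $\psi=1$ shows that the masses are bounded. The choice $\mu_N=\phi\,d\alpha$ gives consistency of the time discretization alone, which is [1, Theorem 4.1].

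## 5 Conclusions

Under Assumptions 3.1 and 4.1, consistency of the Euler–Simpson scheme follows from pointwise convergence of the objectives and one first-order expansion that is uniform in the discretization. Quadrature is applied only to function values, so no differentiability in the parameter is needed. Adjoint equations remain useful for computing gradients, and the extra smoothness in [1] yields convergence rates, but the consistency theorem requires neither.

## Appendix: Optimality Functions and Consistent Approximations

We recall the definitions of [2, Section 3.3] in the form used for [1, Theorem 4.2], where each optimality function is defined on the feasible set of its problem. Let $Q$ be the problem of minimizing a lower semicontinuous function $G$ over a subset $X$ of a normed space. For $N\in\mathcal N$, let $Q_N$ be a problem of the same kind with data $G_N$ and $X_N$. The sets $X_N$ lie in nested finite-dimensional subspaces whose union is dense.

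**Definition 1** A function $\vartheta:X\to\mathbb R$ is an *optimality function* for $Q$ if it is sequentially upper semicontinuous, nonpositive, and zero at every local minimizer of $Q$.

**Definition 2** Let $\vartheta$ and $\vartheta_N$ be optimality functions for $Q$ and $Q_N$. The pairs $(Q_N,\vartheta_N)$ are *consistent approximations* for $(Q,\vartheta)$ if the following conditions hold.

(a) Every $\eta\in X$ is the limit of points $\eta_N\in X_N$ with $\limsup G_N(\eta_N)\le G(\eta)$.

(b) If $\eta_N\in X_N$ and $\eta_N\to\eta$ along an infinite subset of $\mathcal N$, then $\eta\in X$ and $\liminf G_N(\eta_N)\ge G(\eta)$.

(c) For every sequence as in (b), $\limsup\vartheta_N(\eta_N)\le\vartheta(\eta)$.

Conditions (a) and (b) together say that $Q_N$ epiconverges to $Q$.
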